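# HOW MANY COVARIATES CAN CROSS-VALIDATION SEARCH IN NONPARAMETRIC REGRESSION?

Claude

*Autonomous unpublished manuscript*

A response depends on finitely many terms of an ordered sequence of continuous covariates. Their number is estimated by minimizing the cross-validation score of a kernel estimate over all bandwidths and all dimensions up to $D_n$. Zhang proved consistency for $D_n=o(\sqrt{\log n})$ and a restricted set of bandwidths. For independent normal covariates, we show that the true limit is doubly exponential, and we find its constant. The selection is consistent when $n^{-1}\log\log D_n$ stays below a number $R$, and inconsistent when it stays above $R$. Here $R$ is Shannon's rate-distortion function of the response, evaluated at the error variance. For normal errors, it is the mutual information between the covariates and the response. A small change in the denominator of the estimate removes the need for any upper bound.

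*AMS subject classifications.* Primary 62G08; secondary 94A34.
*Key words and phrases.* Cross-validation, hubs, kernel estimate, order selection, rate-distortion function.

**1. Introduction.** This paper concerns the range over which cross-validation may search when it estimates the number of covariates in a kernel regression. Zhang [20] considered an infinite sequence of covariates, ordered in advance, and proved that the leave-one-out choice of their number $d$ is consistent. His search is confined to $d^2=o(\log n)$ and to bandwidths of order $n^{-1/(d+4)}$, and he regarded the first restriction as close to necessary. His argument for this locates the minimizer of the true prediction error. It leaves open what the data-based criterion does when it is allowed to look further. Is an upper bound on $d$ needed at all, and if so, how large may it be?

The later theory of Cheng and Tong [3], Vieu [18], Yao and Tong [19], Hall, Li and Racine [11] and Conn and Li [5] keeps the number of candidate covariates fixed. Ferraty and Hall [9] let it grow quickly, but search for a small subset. For unordered covariates, Comminges and Dalalyan [4] showed that no method is uniformly consistent beyond $e^{Cn}$ candidates. The best spurious fit is understood for sparse linear models (Fan, Shao and Zhou [8]), and order estimation without an upper bound has been studied for Markov chains (Csiszár and Shields [6]). We know of no corresponding result for nested kernel regressions, where the dimension of the smoother itself is unbounded.

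Two familiar facts lie behind our answer. First, the squared distances between observations form a random walk in $d$. The first $D$ models therefore offer only about $\log D$ independent chances of a spurious fit, as in Darling and Erdős [7]. Second, in high dimension a few observations, called hubs, are the nearest neighbors of almost all the others (Newman, Rinott and Tversky [13]; Radovanović, Nanopoulos and Ivanović [15]). We show that the responses at the hubs act as a code alphabet. The leave-one-out fit becomes a quantized copy of the response vector, and the search over $d$ finds an asymptotically optimal source code. Cross-validation fails when the distortion of this code falls below the error variance.

To be precise, let $(X_i,Y_i)$, $i\le n$, be iid copies of $(X,Y)$, where $X=(X(1),X(2),\ldots)$. Write $\|\cdot\|_d$ for the Euclidean norm of the first $d$ coordinates. We use the estimate

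$$\hat m_{d,h}(x)=\frac{\sum_j Y_j\,k(\|X_j-x\|_d^2/h^2)}{\lambda_d+\sum_j k(\|X_j-x\|_d^2/h^2)},$$

with $0/0=0$. The choice $\lambda_d=0$ gives the ordinary Nadaraya–Watson estimate. The choice $\lambda_d=\int_{\mathbb R^d}k(\|u\|^2)\,du$ gives the version in [20], for a spherical kernel. Put $\rho_{ij}=\rho_{ij}(d)=\|X_i-X_j\|_d^2$ and

$$k_{ij}=k(\rho_{ij}/h^2),\qquad S_i=\lambda_d+\sum_{j\ne i}k_{ij},\qquad W_{ij}=k_{ij}/S_i\ \ (j\ne i),\qquad W_{ii}=0.$$

With $\mathbf Y=(Y_1,\ldots,Y_n)^\tau$, the leave-one-out fitted values are $\hat m_i=(W\mathbf Y)_i$. The criterion is

$$\hat\Delta_n(d,h)=n^{-1}\|\mathbf Y-W\mathbf Y\|^2,\qquad \hat\Delta_n(d)=\inf_{h>0}\hat\Delta_n(d,h).$$

No weight function is used.

Section 2 determines the selection range. Section 3 describes what happens beyond it, shows how to remove the bound and gives examples. Section 4 comments on the scope of the results. The longer proofs are in the Appendix.

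**2. The range of cross-validation.** Let $U=(X(1),\ldots,X(d_0))$, where $1\le d_0<\infty$. The letter $C$ denotes positive constants that do not depend on $n$, $d$ or $h$, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. "With high probability" (w.h.p.) means with probability tending to one. Our assumptions are as follows.

(A) $X(1),X(2),\ldots$ are independent standard normal variables.

(B) $Y=m(U)+\varepsilon$. The function $m$ has bounded continuous first and second derivatives and depends on its last argument. The error is sub-Gaussian and independent of $X$, with mean $0$ and variance $\sigma^2>0$. The support of $Y$ is an interval, possibly unbounded.

(C) $k$ is nonincreasing, $k(0)=1$, and $k=0$ on $[1,\infty)$. For some $p\ge0$, $k(t)(1-t)^{-p}$ is nondecreasing on $[0,1)$. The sequence $\lambda_d\ge0$ is bounded.

(D) $\lambda_d=O(d^{-p/2})$.

Condition (C) covers the uniform, Epanechnikov, biweight and triweight kernels. It gives

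$$y^p\le k(1-y)\le k(1-y')\le (y'/y)^p\,k(1-y),\qquad 0<y\le y'\le1. \tag{2.1}$$

Both choices of $\lambda_d$ in Section 1 satisfy (D), since the volume of the unit ball decreases faster than any power of $d$.

The distortion-rate function of the response is

$$\delta(c)=\inf\{\mathbf E(Y-\hat Y)^2:\ I(Y;\hat Y)\le c\},\qquad c\ge0,$$

where $I$ is mutual information in nats. It is continuous, convex and nonincreasing, with $\delta(0)=\operatorname{Var}Y$ and $\delta(\infty)=0$ (Berger [1]). Hence there is a unique $R\in(0,\infty)$ with

$$\delta(R)=\sigma^2 .$$

THE SELECTION RULE. Given an integer $D_n\ge d_0$, let $\hat d$ be any minimizer of $\hat\Delta_n(d)$ over $1\le d\le D_n$.

We divide the dimensions into three ranges, at $a_n=\exp\sqrt{\log n}$ and $b_n=n^{101}$. Let $\bar\sigma^2=n^{-1}\sum\varepsilon_i^2$.

LEMMA 1. *Assume* (A) *to* (C)*. For every $\eta>0$, the following hold w.h.p.:*

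(i) $\hat\Delta_n(d)\ge\sigma^2+1/C$ *for all $d<d_0$;*

(ii) $-n^{-1/3}\le\hat\Delta_n(d_0)-\bar\sigma^2\le n^{-4/(d_0+4)+\eta}$;

(iii) $\hat\Delta_n(d)-\bar\sigma^2\ge n^{-4/(d+4)-\eta}$ *for all $d_0<d\le a_n$.*

PROOF. See the Appendix. □

LEMMA 2. *Under* (A) *to* (C)*, $\min_{a_n<d\le b_n}\hat\Delta_n(d)\ge\operatorname{Var}Y-o_p(1)$.*

PROOF. See the Appendix. □

In the third range we find the best spurious fit exactly. Normality is not needed here. The limit depends neither on the kernel nor on the law of the irrelevant covariates.

THEOREM 1. *Let the covariates be iid and sub-Gaussian, with a continuous distribution of mean $0$ and variance $1$. Assume* (B) *to* (D)*. If $n^{-1}\log\log D_n\to c\in(0,\infty)$, then*

$$\min_{b_n<d\le D_n}\hat\Delta_n(d)\to\delta(c)\quad\text{in probability.}$$

*The lower bound $\delta(c)-o_p(1)$ holds without* (D).

PROOF. See the Appendix. □

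The main result now follows.

THEOREM 2. *Assume* (A) *to* (D).

(i) *If $\limsup n^{-1}\log\log D_n<R$, then $\mathbf P(\hat d=d_0)\to1$. This holds without* (D).

(ii) *If $\liminf n^{-1}\log\log D_n>R$, then $\mathbf P\{\hat d>\exp(e^{nR})\}\to1$.*

(iii) *If $n^{-1}\log\log D_n\to c\in(0,\infty)$, then $\hat\Delta_n(\hat d)\to\min\{\sigma^2,\delta(c)\}$ in probability.*

PROOF. Take $2\eta<4/(d_0+4)-4/(d_0+5)$ in Lemma 1. Together with Lemma 2, this shows that $d_0$ is w.h.p. the unique minimizer among $d\le b_n$, and that $\hat\Delta_n(d_0)\to\sigma^2$. Theorem 1 then gives (iii).

For (i), enlarge $D_n$ to $\lceil\exp(e^{nc})\rceil$ for a suitable $c\in(0,R)$. Since $\delta(c)>\sigma^2$, the lower bound in Theorem 1 excludes every $d>b_n$.

For (ii), the minimum over $d\le\exp(e^{nR})$ tends to $\sigma^2$ by (iii). For some $c>R$, the minimum over $d\le D_n$ is at most $\delta(c)+o_p(1)$, and $\delta(c)<\sigma^2$. □

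**3. Some further results.** Beyond the threshold, the criterion reports an error smaller than that of the true regression function. The selected estimate is in fact no better than a constant. Let

$$M_n(d,h)=\mathbf E[(Y-\hat m_{d,h}(X))^2\mid (X_1,Y_1),\ldots,(X_n,Y_n)].$$

From now on, for $d>d_0$ we write $q=d-d_0$ and $Z=(X(d_0+1),\ldots,X(d))$.

THEOREM 3. *Under the conditions of Theorem* 2(ii)*, $\inf_hM_n(\hat d,h)\ge\operatorname{Var}Y-o_p(1)$.*

PROOF. W.h.p., $\hat d>b_n$ and all $|Y_j|$ and $\|U_j\|$ are at most $\log n$. Fix such a sample, any $d>b_n$ and any $h$. For a new observation, $\|Z-Z_j\|^2$ is noncentral $\chi^2_q$, so its density is at most $C/\sqrt q$. With probability $1-O(1/n)$, therefore, $\|U\|\le\log n$ and $|h^2-\|Z-Z_j\|^2|\ge n^2$ for all $j$.

On this event, (2.1) shows that deleting the first $d_0$ coordinates multiplies each kernel weight by $1+O(1/n)$. The prediction changes by $O(n^{-1}\log n)$. Both predictions are always bounded by $\log n$. Thus $\hat m_{d,h}(X)$ is within $o(1)$ in $L_2$ of a function of $Z$, and $Z$ is independent of $Y$. □

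Condition (D) may look harmless, but it is nearly sharp. A slightly larger constant in the denominator makes the threshold disappear.

THEOREM 4. *Assume* (A) *to* (C) *with $p>0$ and $k(t)\le C(1-t)^p$ on $[0,1)$. If $\lambda_d\ge d^{-p/2}\log d$ for all large $d$, then*

$$\mathbf P\Big\{\hat\Delta_n(d_0)<\inf_{d\ne d_0}\hat\Delta_n(d)\Big\}\to1,$$

*where no upper bound is placed on $d$.*

PROOF. By the proof of Theorem 2(i), it suffices to treat $d>\exp(e^{nR/2})$. For these dimensions, $n\lesssim\log\log d$. Put $w_d=\sqrt d\log\log d$. By the maximal form of Bernstein's inequality, the probability that $|\rho_{ij}(d)-2d|>w_d$ for some $d\in[2^l,2^{l+1})$ is at most $2\exp\{-(\log l)^2/C\}$. Summing over $i$, $j$ and the relevant $l$, we find that w.h.p. this never happens.

If $h^2>2d+nw_d$, then by (2.1) all the $k_{ij}$ agree up to factors $1+O(1/n)$. Otherwise,

$$\sum_{j\ne i}k_{ij}\le Cn(nw_d/d)^p\le\lambda_d/n.$$

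In either case all the $\hat m_i$ are w.h.p. within $O(n^{-1}\log n)$ of a common value. So $\hat\Delta_n(d)\ge\operatorname{Var}Y-o_p(1)$, uniformly in these $d$. □

EXAMPLE 1. For normal errors, $R=I(X;Y)$. Indeed, let $\mathcal H$ denote differential entropy. Every $\hat Y$ with $\mathbf E(Y-\hat Y)^2\le\sigma^2$ satisfies Shannon's bound

$$I(Y;\hat Y)\ge\mathcal H(Y)-\tfrac12\log(2\pi e\sigma^2)=I(X;Y),$$

and $\hat Y=m(U)$ attains it. The critical bound is therefore given by $\log\log D_n\sim nI(X;Y)$.

EXAMPLE 2. Suppose also that $m$ is linear, with multiple correlation coefficient $\varrho$. Then $\delta(c)=e^{-2c}\operatorname{Var}Y$, and the critical bound is $\log D_n=(1-\varrho^2)^{-n/2+o(n)}$.

EXAMPLE 3. Take the biweight kernel and add $1$ to the denominator, as in [20]. If the kernel is scaled to have integral one, Theorem 2 applies and an unrestricted search fails. If it is scaled to have height one, Theorem 4 applies and an unrestricted search is consistent.

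**4. Discussion.** The curse of dimensionality limits the number of covariates that a kernel estimate can use. In the present setting it puts almost no limit on the number that may be tried. The threshold itself is a statement about limits. One estimate in the proof of Theorem 1 gains only a factor $\sqrt{\log\log n}$ in an exponent, so we make no claim about its accuracy at moderate sample sizes.

Continuity of the covariates enters Theorem 1 only through $\operatorname{Var}X(1)^2>0$, which is what creates hubs. The proof does not cover covariates taking the values $\pm1$. Lemmas 1 and 2 do use normality, so our design is more special than that of [20]. Dependent covariates, kernels of unbounded support and the boundary case $\log\log D_n\sim nR$ are not settled here.

## APPENDIX

A probability is *negligible* if it is $O(n^{-a})$ for every $a$. The symbol $\ell$ denotes a fixed power of $\log n$, which may change from line to line. Standard normal densities are written $\varphi$, and $\Phi$ is the normal distribution function. Outside a negligible event,

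$$\max_i\big(|Y_i|+|m(U_i)|+\|U_i\|\big)\le\log n. \tag{A.1}$$

We use this without further mention. Four auxiliary lemmas come first. They assume (A) to (C).

LEMMA A.1. *For each $d\le b_n$ there is a net of at most $n^C$ bandwidths, determined by the distances $\rho_{ij}(d)$, with the following property. W.h.p., for all $d\le b_n$ and $h>0$, some $h'$ in the net satisfies $\max_{ij}|W_{ij}(h)-W_{ij}(h')|\le n^{-3}$.*

PROOF. Let $r_i<r_i'$ be the two smallest of the $\rho_{ij}$, $j\ne i$. A noncentral $\chi^2$ variable falls in a given interval of length $x$ with probability at most $C\sqrt x$. A union bound shows that w.h.p. $1-r_i/r_i'\ge n^{-C}$ for all $i$ and all $d\le b_n$.

For $h^2\le r_i'$, row $i$ of $W$ has at most one nonzero entry, and that entry is monotone in $h$. For $h^2>r_i'$, (2.1) gives $S_i\ge n^{-Cp}$, and each $k_{ij}$ is monotone in $h$. All these monotone functions take values in $[0,1]$. Cut the $h$-axis at the points $\sqrt{r_i'}$ and wherever one of the functions crosses a multiple of $n^{-Cp-5}$. Choose one bandwidth from each piece. □

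LEMMA A.2. *Let $V_1,\ldots,V_n$ be iid. Let $|F(V_1,V_2)|\le1$, and let $T(V_1,V_2)\ge0$ have a continuous distribution. Write $\mathbf U_n$ for the average over ordered pairs $(V_i,V_j)$, $i\ne j$. Outside a negligible event, every nonincreasing $\phi:[0,\infty)\to[0,1]$ satisfies*

$$\big|(\mathbf U_n-\mathbf E)[F\phi(T)]\big|\le\ell\Big(\sqrt{\mathbf E[|F|\phi(T)]/n}+1/n\Big).$$

*The constants do not depend on $F$ or $T$. Ordinary averages are a special case.*

PROOF. We may assume $F\ge0$. Cut the half-line into at most $n$ intervals, on each of which $t\mapsto\mathbf E[F;T\le t]$ increases by at most $1/n$. Bernstein's inequality holds for $U$-statistics with $\lfloor n/2\rfloor$ in place of $n$ (Hoeffding [12]). Apply it at the endpoints. Monotonicity gives the claim for indicators of all intervals starting at $0$. A general $\phi$ is a mixture of these with total mass at most one, so Jensen's inequality finishes the proof. □

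LEMMA A.3. *Let $\mu(r,h)=\mathbf P(\|X-x\|_d<h)$, where $\|x\|_d=r$. Then*

$$-\partial_r\log\mu=\frac{r\gamma}{1+\gamma} \tag{A.2}$$

*for some $\gamma=\gamma(d,r,h)>0$, and $\gamma\gtrsim h^{-1}\sqrt{\log(1/\mu)}$ whenever $\mu\le1/2$. Also, for $r\ge\sqrt q$,*

$$\mathbf P(\|Z\|\ge r)\gtrsim r^{-1}\exp\big[-\min\{(r^2-q)/2,\ (r-\sqrt q+2)^2\}\big]. \tag{A.3}$$

PROOF. Show the dimension by a subscript, and put $a=r^2/2$, $b=h^2/2$. Then $\mu_d=\sum_je^{-a}(a^j/j!)F_{d/2+j}(b)$, where $F_\nu$ is the gamma distribution function with shape $\nu$. Since $F_\nu-F_{\nu+1}=F_{\nu+1}'$,

$$-\partial_a\mu_d=\mu_d-\mu_{d+2}=\partial_b\mu_{d+2}.$$

This is (A.2), with $\gamma=h^{-1}\partial_h\log\mu_{d+2}$. The Gaussian isoperimetric inequality [2] gives $\partial_h\mu_{d+2}\ge\varphi(\Phi^{-1}(\mu_{d+2}))$. The bound on $\gamma$ follows because $\mu_{d+2}\le\mu_d$ and $\varphi(\Phi^{-1}(x))\gtrsim x\sqrt{\log(1/x)}$ for $x\le1/2$.

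By Stirling's formula, the density of $\|Z\|$ is at least $1/C$ at $\sqrt q$. For $r\ge\sqrt q$, its logarithmic derivative $(q-1)/r-r$ is at least $-\min\{r,\,2(r-\sqrt q)+1\}$. Integrating the density over $[r,r+1/r]$ gives (A.3). □

LEMMA A.4. *There is a bounded function $\psi$ of compact support such that, for every bounded nonincreasing $\phi\ge0$,*

$$\mathbf E\big[\psi(U_1)\{m(U_1)-m(U_2)\}\phi(\|U_1-U_2\|)\big]\gtrsim\int_{\|v\|\le1}\|v\|^2\phi(\|v\|)\,dv .$$

PROOF. It suffices to take $\phi=1_{[0,r)}$, $0<r\le\infty$. By symmetry, the left side is then

$$J_\psi(r)=\tfrac12\mathbf E\big[\{\psi(U_1)-\psi(U_2)\}\{m(U_1)-m(U_2)\};\ \|U_1-U_2\|<r\big].$$

The function $J_m$ is nondecreasing. As $r\to0$, $r^{-d_0-2}J_m(r)$ tends to a positive multiple of $\int\|m'\|^2\varphi^2>0$. Hence $J_m(r)\gtrsim(r\wedge1)^{d_0+2}$.

Let $\psi(u)=m(u)\chi(u/B)$, where $\chi$ is smooth, has compact support and equals $1$ on the unit ball. Since $m$ grows at most linearly, $\psi$ is Lipschitz uniformly in $B\ge1$. Only pairs with $\max(\|U_1\|,\|U_2\|)>B$ contribute to $J_\psi-J_m$. Therefore

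$$|J_\psi(r)-J_m(r)|\lesssim e^{-B^2/4}\int_{\|v\|<r}\|v\|^2e^{-\|v\|^2/8}\,dv\lesssim e^{-B^2/4}(r\wedge1)^{d_0+2}.$$

Take $B$ large. □

PROOF OF LEMMA 1. Let a random vector $e$ have independent, centered, uniformly sub-Gaussian entries. For a fixed matrix $A$ and vector $b$, outside a negligible event,

$$|b^\tau e|\le\ell\|b\|,\qquad |e^\tau Ae-\mathbf Ee^\tau Ae|\le\ell\|A\|_F. \tag{A.4}$$

The second bound is the Hanson–Wright inequality [16], with $\|\cdot\|_F$ the Frobenius norm. We apply (A.4) conditionally on the first $d$ covariates, at every bandwidth in the net of Lemma A.1. Passing to other bandwidths changes the sums of squares below by $o(1)$.

*Step 1: underfitting.* For $d<d_0$, let $\mathbf m_d$ be the conditional mean of $\mathbf Y$ given the first $d$ covariates, and put $e=\mathbf Y-\mathbf m_d$. Its entries are conditionally sub-Gaussian, uniformly, because $m$ is Lipschitz. Since $W$ has zero diagonal and $\|W\|_F^2\le n$,

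$$n\hat\Delta_n(d,h)\ge\|e\|^2+2e^\tau(\mathbf m_d-W\mathbf m_d-We)\ge\|e\|^2-\ell\sqrt n.$$

By (B), $\|e\|^2/n$ has a limit larger than $\sigma^2$. This proves (i).

*Step 2: reduction to the loss.* For $d_0\le d\le a_n$, put

$$\mathbf m=(m(U_i))_{i\le n},\qquad b=\mathbf m-W\mathbf m,\qquad L=\|\mathbf m-W\mathbf Y\|^2,\qquad Q=\|b\|^2+\sigma^2\|W\|_F^2.$$

Then $L=\|b-W\boldsymbol\varepsilon\|^2$ and $n(\hat\Delta_n-\bar\sigma^2)=L+2\boldsymbol\varepsilon^\tau(b-W\boldsymbol\varepsilon)$. By (A.4), the last term is at most $\ell\sqrt Q$ in absolute value, and $|L-Q|\le\ell\|W\|\sqrt Q$. The latter bound gives $Q\le2L+\ell\|W\|^2$.

The rows of $W$ have sums at most one, so $\|W\|^2$ is at most the largest column sum. That sum is at most $n$. For $d\le4$ it is $O(\log n)$. To see this, note that $W_{ij}\le1/r$ when $X_j$ is the $r$th nearest neighbor of $X_i$. By Stone's cone lemma [17], in bounded dimension a point is among the $r$ nearest neighbors of at most $Cr$ others. Thus, w.h.p. and for all these $d$ and all $h$,

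$$\big|n\{\hat\Delta_n(d,h)-\bar\sigma^2\}-L\big|\le\frac L2+\begin{cases}\ell,&d\le4,\\ \ell\sqrt n,&d\ge5.\end{cases} \tag{A.5}$$

This gives the lower bound in (ii). Since $d/(d+4)\ge5/9$ for $d\ge5$, it remains only to bound $L$.

*Step 3: the true dimension.* Take $d=d_0$ and $h=n^{-1/(d_0+4)}$. Let $\kappa(u)=\mathbf E[k_{12}\mid U_1=u]$. For $\|u\|\le\log n$ we have $\kappa(u)\asymp h^{d_0}\varphi(u)$. Taylor expansion and the symmetry of the kernel give

$$\big|\mathbf E[k_{12}(Y_2-m(u))\mid U_1=u]\big|\le\ell h^2\kappa(u).$$

Apply Lemma A.2, given $U_i$, to $S_i$ and to $\sum_{j\ne i}k_{ij}(Y_j-m(U_i))$. Here and below the responses are first clipped at $\pm\log n$, which changes expectations negligibly. If $n\kappa(U_i)$ exceeds a suitable power of $\log n$, then $S_i\ge n\kappa(U_i)/2$ and

$$\{\hat m_i-m(U_i)\}^2\le\ell\,[h^4+1/\{n\kappa(U_i)\}].$$

Otherwise this inequality follows from (A.1). Since $\mathbf E[1/\kappa(U);\|U\|\le\log n]\le\ell h^{-d_0}$, Markov's inequality gives $L\le\ell n^{d_0/(d_0+4)}$ w.h.p. This proves (ii).

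For (iii), let $d_0<d\le a_n$, so that $d=n^{o(1)}$. Fix a small $\alpha>0$ and define $h_d$ by

$$n\mu(\sqrt d,h_d)(h_d\wedge1)^4=n^\alpha .$$

Since $\mu(r,h)\le(h\wedge1)^d$, we have $h_d\wedge1\ge n^{-1/(d+4)}$. By (A.5), it suffices to show that w.h.p., for all these $d$ and all $h$,

$$L\ge n^{1-C\alpha}(h_d\wedge1)^4, \tag{A.6}$$

with $C$ independent of $\alpha$.

*Step 4: for $h\ge h_d$, the bias is large.* Let $\kappa(x)=\mathbf E[k_{12}\mid X_1=x]$, and let $\kappa$ be its value on the sphere $\|x\|_d^2=d$. Let $A$ be the set of $x=(u,z)$ with $q\le\|z\|^2\le q+1$ and with $u$ in a fixed ball about $0$ containing the support of $\psi$. The function $\kappa(x)$ is a mixture of ball probabilities, so (A.2) gives $\kappa(x)\asymp\kappa$ on $A$.

Put $\theta^2=1-1/d$. In any dimension, convexity of the squared norm gives

$$\varphi(z+\theta w)\ge e^{-(1-\theta)\|z\|^2/2}\varphi(z+w). \tag{A.7}$$

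By (2.1), (A.7) and a change of variables,

$$\kappa\ge d^{-p}\mu(\sqrt d,\theta h)\gtrsim d^{-p}\mu(\sqrt d,h),\qquad\text{so}\qquad n\kappa(h\wedge1)^4\ge n^{\alpha-o(1)}. \tag{A.8}$$

For $q\le\|z\|^2\le q+1$, let $\phi_z(r)=\mathbf Ek((r^2+\|Z-z\|^2)/h^2)$. Substituting $Z-z=\theta w$ and using (2.1) and (A.7) again,

$$\phi_z(h/\sqrt d)\ge\theta^{2p+q}e^{-(1-\theta)\|z\|^2/2}\phi_z(0)\gtrsim\phi_z(0).$$

Thus the nonincreasing function $\phi_z$ is constant up to a bounded factor on $[0,(h\wedge1)/\sqrt d]$. It follows that

$$\int_{\|v\|\le1}\|v\|^2\phi_z(\|v\|)\,dv\gtrsim\frac{(h\wedge1)^2}{d}\int_{\|v\|\le1}\phi_z(\|v\|)\,dv\gtrsim\frac{(h\wedge1)^2}{d}\,\kappa((0,z)).$$

The shell $q\le\|Z\|^2\le q+1$ has probability $\gtrsim d^{-1/2}$. Lemma A.4 now gives

$$\mathbf E\big[1_A(X_1)\psi(U_1)\{m(U_1)-Y_2\}k_{12}\big]\gtrsim d^{-3/2}(h\wedge1)^2\kappa. \tag{A.9}$$

By Lemma A.2, the corresponding $U$-statistic differs from this mean by at most $\ell(\sqrt{\kappa/n}+1/n)$, simultaneously for all $h$. By (A.8), that error is of smaller order than the right side of (A.9). The constant $\lambda_d$ contributes only $O(n)$ to the next sum, so

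$$\sum_i1_A(X_i)\psi(U_i)S_i\{m(U_i)-\hat m_i\}\ge n^{2-o(1)}(h\wedge1)^2\kappa .$$

Lemma A.2 also gives $S_i\lesssim n\kappa$ whenever $X_i\in A$. By the Cauchy–Schwarz inequality, the left side is at most $Cn\kappa\sqrt{nL}$. Hence $L\ge n^{1-o(1)}(h\wedge1)^4$, which implies (A.6).

*Step 5: for $h\le h_d$, many windows are empty.* As $d\ge2$ and $\alpha$ is small, $\mu(\sqrt d,h_d)\le n^{\alpha-1/3}\le n^{-1/4}$. Markov's inequality then gives $h_d\le2\sqrt d$. Define $r_1>\sqrt d$ by $\mu(r_1,h_d)=n^{-1-\alpha}$. Between $\sqrt d$ and $r_1$, the function $\log\mu(\cdot,h_d)$ falls by

$$\Lambda=\log\{n^{2\alpha}(h_d\wedge1)^{-4}\}\le\log n.$$

On that interval, (A.2) holds with $\gamma\gtrsim\sqrt{\log n}/h_d$.

If $h_d\le1$, the slope in (A.2) is $(1-o(1))r$, so $(r_1^2-d)/2\le(1+o(1))\Lambda$. If $h_d>1$, the slope is $\gtrsim\min(r,\sqrt{\log n})$ and $\Lambda=2\alpha\log n$. For small $\alpha$, this gives $(r_1-\sqrt d)^2\le C\alpha\log n$. In both cases (A.3) yields

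$$\mathbf P(\|Z\|\ge r_1)\ge n^{-C\alpha}(h_d\wedge1)^4 .$$

Fix $m_0>0$ with $\mathbf P(|m(U)|\ge m_0)>0$. Mark observation $i$ if $\|Z_i\|\ge r_1$ and $|m(U_i)|\ge m_0$. Let $\pi$ be the probability of being marked. Since $n\pi$ exceeds a positive power of $n$, at least $n\pi/2$ observations are marked, outside a negligible event.

Given a marked $X_i$, another observation lies within distance $h_d$ of it with probability at most $n^{-\alpha}$. By Markov's inequality, with probability $1-O(n^{-\alpha})$ at least $n\pi/4$ marked observations have no such neighbor. Their fitted values are zero for every $h\le h_d$, so $L\ge m_0^2n\pi/4$. Since $a_nn^{-\alpha}\to0$, (A.6) holds simultaneously in $d$. □

PROOF OF LEMMA 2. Put $\beta=\mathbf EY$ and $T=n^{-1}\sum(Y_i-\beta)(\hat m_i-\beta)$. Then

$$\hat\Delta_n(d,h)\ge n^{-1}\sum(Y_i-\beta)^2-2T.$$

By Lemma A.1, it suffices to show that $\mathbf P(T>2\eta)$ is negligible for each $\eta>0$, uniformly over $a_n<d\le b_n$ and the members of the net.

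Generate the $d$-dimensional design by applying an independent uniform rotation to a standard normal sample $X_1',\ldots,X_n'$. The net and $W$ are functions of $X'$. We may write

$$U_i=(\Xi^\tau\Xi/d)^{-1/2}\,\Xi^\tau X_i'/\sqrt d,$$

where $\Xi$ is an independent $d\times d_0$ standard normal matrix. Outside a negligible event, both $\Xi^\tau\Xi/d$ and $\Sigma=(\langle X_i',X_j'\rangle/d)$ are within $d^{-1/3}$ of the identity, entry by entry. Condition on an $X'$ for which $\Sigma$ has this property.

Let $s=\lceil\log^6n\rceil$ and draw $s$ independent pairs $(i_l,j_l)$ as follows. The index $i_l$ is uniform on $\{1,\ldots,n\}$. Given $i_l$, take $j_l=j$ with probability $W_{i_lj}$, and take $j_l=0$ with the remaining probability. Set $Y_0=0$. Given the data,

$$T^*=s^{-1}\sum_l(Y_{i_l}-\beta)(Y_{j_l}-\beta)$$

has mean $T$, and variance $O(s^{-1}\log^4n)=o(1)$ under (A.1). Call the draw *proper* if the $i_l$ are distinct and none of them occurs among the $j_l$. Since $W_{ii}=0$, this has probability $1-O(s^2/n)$. Up to a negligible term, therefore,

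$$\mathbf P(T>2\eta)\le2\,\mathbf P(T^*>\eta,\ \text{the draw is proper}).$$

Now condition on a proper draw. The laws of $\Xi$ and of the errors are unchanged. Let $J$ be the set of nonzero indices drawn. The matrix with rows $\Xi^\tau X_i'/\sqrt d$, $i\in J$, equals $\Sigma_J^{1/2}V$, where $V$ has iid standard normal entries and $\|\Sigma_J-I\|\le2sd^{-1/3}$. So, outside a negligible event, each $Y_i$ with $i\in J$ is within $\ell d^{-1/3}$ of $Y_i^*=m(V_i)+\varepsilon_i$. The $Y_i^*$ are iid copies of $Y$.

As $d>a_n$, replacing $Y_i$ by $Y_i^*$ changes $T^*$ by $o(1)$. Condition also on the $Y_{j_l}^*$, which we may assume to be bounded by $\log n$. The new sum has independent, centered, sub-Gaussian terms. It exceeds $\eta/2$ with probability at most $\exp\{-\eta^2s/(C\log^2n)\}$, which is negligible. □

PROOF OF THEOREM 1. We use Yurinskii's coupling (Pollard [14], Section 10.4). Let $S$ be a sum of independent centered vectors in $\mathbb R^N$ whose third absolute moments sum to $\beta$. For $x>0$, there is a centered normal vector $G$ with the same covariance such that

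$$\mathbf P(\|S-G\|>3x)\le CB\{1+|\log B|/N\},\qquad B=\beta Nx^{-3}.$$

Let $A_{ij}$ be the squared distances computed from any $q$ irrelevant coordinates. For one coordinate, with values $x_1,\ldots,x_n$,

$$\tfrac12\{(x_i-x_j)^2-2\}=\tfrac12(x_i^2-1)+\tfrac12(x_j^2-1)-x_ix_j.$$

The variables $x_i^2-1$ and $x_ix_j$ ($i<j$) are all uncorrelated. So the normal array that matches $(A_{ij}-2q)/(2\sqrt q)$ is

$$G_{ij}=\xi_i+\xi_j+\zeta_{ij}.$$

Here $\xi_i\sim N(0,v)$ with $v=\operatorname{Var}(X(1)^2)/4>0$, $\zeta_{ij}=\zeta_{ji}\sim N(0,1)$, and these variables are independent. We have $N=\binom n2$ and $\beta\lesssim n^3q^{-1/2}$. Hence, for $q\ge n^{100}$,

$$\mathbf P\Big(\max_{i<j}\Big|\frac{A_{ij}-2q}{2\sqrt q}-G_{ij}\Big|>\frac{n^{-4}}2\Big)\lesssim n^9q^{-1/4}. \tag{A.10}$$

All couplings below are constructed independently of the pairs $(U_i,Y_i)$.

**The lower bound.** We show that every fitted vector lies near one of $e^{n(c+o(1))}$ subspaces of dimension $o(n)$, chosen independently of $\mathbf Y$. Call a probability *very small* if it is $O(e^{-an})$ for every $a$.

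*Step 1: blocks of dimensions.* Put $q_0=n^{100}$ and $q_{l+1}=\lceil(1+n^{-10})q_l\rceil$. At most $e^{n(c+o(1))}$ blocks $[q_l,q_{l+1})$ are needed. An event of very small probability may thus be excluded in all blocks at once.

In block $l$, couple the first $q_l$ irrelevant coordinates with an array $G$. The bounds (A.10) sum over $l$ to $O(n^{-6})$. By the maximal Bernstein inequality, the centered squared distances change within the block by at most $n^{-4}\sqrt{q_l}/2$, except with probability $n^2e^{-n^2/C}$. The relevant coordinates contribute at most $4\log^2n$. So w.h.p., for every block and every $q=d-d_0$ in it,

$$\rho_{ij}(d)=2q+2\sqrt{q_l}\,(G_{ij}+e_{ij}),\qquad |e_{ij}|\le n^{-4},\quad |G_{ij}|\le n. \tag{A.11}$$

*Step 2: every block has hubs.* Put

$$s=\lceil n/\sqrt{\log\log n}\rceil,\qquad \gamma=(\log n)^{-1/4},\qquad a=\sqrt{2\log n}.$$

Let $H'$ and $H$ index the $s$ smallest and the $2s$ smallest of the $\xi_j$. The order statistics satisfy $\xi_{(2s+1)}-\xi_{(s)}\ge\gamma$, except with probability at most

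$$n\binom ns(C\gamma)^s=\exp\{-(\tfrac14+o(1))\,n\sqrt{\log\log n}\}.$$

This is very small.

Condition on $\xi$. Call row $i$ *regular* if $\zeta_{ij}>-a$ for all $j\ne i$, and $\zeta_{ij}<-a+\gamma/2$ for at least $\log n$ indices $j\in H'\setminus\{i\}$. The first requirement fails with probability at most $n\Phi(-a)\le1/a$. The count in the second is binomial with mean $\gtrsim(s/n)a^{-1}e^{a\gamma/2}$, which exceeds every power of $\log n$. So a row is irregular with probability at most $2/a$.

Finner's inequality [10] states that $\mathbf E\prod f_i\le\prod(\mathbf Ef_i^2)^{1/2}$ when the $f_i\ge0$ are functions of independent variables, each of which enters at most two of them. Each $\zeta_{ij}$ enters two rows. Thus there are $s$ irregular rows with probability at most $\binom ns(2/a)^{s/2}$, which is again very small.

When $\xi_{(2s+1)}-\xi_{(s)}\ge\gamma$, every regular row $i$ has the following property:

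$$\text{for each }j\notin H,\ j\ne i,\text{ at least }\log n\text{ indices }j'\text{ satisfy }G_{ij'}<G_{ij}. \tag{A.12}$$

*Step 3: few smoothing matrices are needed.* Write $h^2=2q+2t\sqrt{q_l}$, so that

$$1-\rho_{ij}/h^2=(t-G_{ij}-e_{ij})\,2\sqrt{q_l}/h^2.$$

If $t<-n^2$, all fitted values are zero. If $t>n^2$, (2.1) shows that they are within $O(n^{-1}\log n)$ of a common value.

Otherwise, let $t'$ be the multiple of $n^{-4}$ nearest to $t$. Given $\xi$, the events $|G_{ij}-t'|\le n^{-3}$, $i<j$, are independent, each with probability at most $n^{-3}$. The probability that $s$ of them occur is at most $n^{-s}$. This is very small, so we may exclude it for all $O(n^6)$ values of $t'$.

Discard the irregular rows and the rows involved in one of these events. At most $3s$ rows are discarded. In the remaining rows, (2.1) and (A.11) give

$$k_{ij}=\{1+O(1/n)\}k^0_{ij},\qquad k^0_{ij}=k\big(1-(t'-G_{ij})/\sqrt{q_l}\big).$$

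Let $S_i^0=\sum_{j\ne i}k_{ij}^0$. The $n$ functions $\lambda\mapsto S_i^0/(\lambda+S_i^0)$ are monotone with values in $[0,1]$. So a set of at most $n^2+1$ values of $\lambda$ approximates all of them simultaneously to within $1/n$. For one of these values, the matrix with zero diagonal and entries $W^0_{ij}=k^0_{ij}/(\lambda+S_i^0)$ satisfies

$$\hat m_i=(W^0\mathbf Y)_i+O(n^{-1}\log n)$$

in every retained row. Each block requires $O(n^8)$ such matrices. They and their discarded rows are determined by $G$ alone.

*Step 4: each matrix has small effective rank.* Obtain $W^1$ from $W^0$ by setting to zero the discarded rows and the columns in $H$. By (A.12), its entries are at most $1/\log n$. Hence $\|W^1\|_F^2\le n/\log n$, and at most $n/\sqrt{\log n}$ of its singular values exceed $(\log n)^{-1/4}$.

Let $V$ be spanned by the corresponding left singular vectors, the columns of $W^0$ indexed by $H$, the coordinate vectors of the discarded rows, and the constant vector. Then $\dim V=o(n)$. W.h.p. $\|\mathbf Y\|\le C\sqrt n$. So every fitted vector $W\mathbf Y$ is within $o(\sqrt n)$ of one of these spaces, uniformly in $d$ and $h$.

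Fix $\eta>0$. In each $V$, take an $\eta\sqrt n$-net of the ball of radius $C\sqrt n$, with $e^{o(n)}$ points. The union $\mathcal C$ of the nets is independent of $\mathbf Y$ and has at most $e^{n(c+\eta)}$ points. The projection of $\mathbf Y$ on $V$ lies in the ball. Therefore, w.h.p.,

$$\min_{b_n<d\le D_n}\hat\Delta_n(d)^{1/2}\ge n^{-1/2}\operatorname{dist}(\mathbf Y,\mathcal C)-\eta-o(1). \tag{A.13}$$

*Step 5: source coding.* By the converse to Shannon's source coding theorem [1], any fixed set $\mathcal C'$ of at most $e^{n(c+\eta)}$ points satisfies $\mathbf E\operatorname{dist}^2(\mathbf Y,\mathcal C')\ge n\delta(c+\eta)$.

Condition on $\mathcal C$. Let a prime denote coordinatewise clipping to $[-B,B]$, with $B$ so large that $\mathbf E(Y-Y')^2\le\eta^2$. Then $\operatorname{dist}(\mathbf Y,\mathcal C)\ge\operatorname{dist}(\mathbf Y',\mathcal C')$. The latter distance has $L_2$ norm at least $\sqrt n\{\delta(c+\eta)^{1/2}-\eta\}$. Its square changes by at most $4B^2$ when one response changes, so the square has variance $O(n)$. Thus the right side of (A.13) is at least $\delta(c+\eta)^{1/2}-2\eta-o_p(1)$. Let $\eta\to0$.

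**The upper bound.** We describe a configuration of the normal array that gives a nearly optimal fit, and then show that some dimension realizes it.

*Step 6: a code.* Fix $\eta>0$. By continuity of $\delta$, and after rounding $\hat Y$ to finitely many values, there is a label $\Gamma\in\{1,\ldots,\nu\}$, jointly distributed with $Y$, such that

$$I:=I(Y;\Gamma)<c,\qquad \mathbf E(Y-y_\Gamma)^2<\delta(c)+\eta .$$

We may take $Q_g=\mathbf P(\Gamma=g)>0$ and $y_g=\mathbf E(Y\mid\Gamma=g)$. By (B), each $y_g$ lies in the support of $Y$. Choose $\alpha>0$ with $I+3\alpha<c$.

Let $\mathcal S$ be the set of label sequences $(g_1,\ldots,g_n)$ with $\sum(Y_i-y_{g_i})^2\le n\{\delta(c)+\eta\}$. Draw $\Gamma_i$ from its conditional law given $Y_i$. By the law of large numbers, w.h.p. $(\Gamma_i)\in\mathcal S$ and $\sum\log\{\mathbf P(\Gamma_i\mid Y_i)/Q_{\Gamma_i}\}\le n(I+\alpha)$. The usual change of measure shows that, w.h.p.,

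$$\sum_{(g_i)\in\mathcal S}\prod_iQ_{g_i}\ge\tfrac12e^{-n(I+\alpha)}. \tag{A.14}$$

Cut the line, from right to left, into intervals with $N(0,v)$ probabilities $Q_1,\ldots,Q_\nu$. Choose lines $f_g(x)=c_g-gx$ such that $f_g$ and $f_{g+1}$ cross at the $g$th cut point. Inside the $g$th interval, $f_g$ is strictly the largest. Take a compact interval $J_g$ in its interior, with probability at least $e^{-\alpha}Q_g$. After adding a common constant to the $c_g$, there is a $\gamma\in(0,1/2)$ such that

$$f_g\ge1\quad\text{and}\quad f_g\ge f_{g'}+3\gamma\qquad\text{on }J_g,\ \text{for all }g'\ne g .$$

*Step 7: hubs that implement the code.* Let $T$ be a large constant and put $t=-n^{1/4}$. W.h.p. there are disjoint sets $H_g$, of $\lceil\exp(g^2T^2/2+c_gT)\rceil$ indices each, such that $|Y_j-y_g|\le\eta$ for $j\in H_g$. Call these indices hubs. Their number does not depend on $n$. Condition on a $\mathbf Y$ for which the hubs exist and (A.14) holds.

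Require that $|\xi_j-t-gT|\le1/T$ for all $g$ and $j\in H_g$. This has probability $e^{-O(\sqrt n)}$. Given these values, consider a nonhub $i$ with $\xi_i=x\in J_g$. For $j\in H_{g'}$,

$$\mathbf P(G_{ij}<t\pm1/T\mid\xi)=\Phi\big(-g'T-x+O(1/T)\big).$$

The expected number of such $j\in H_{g'}$ is thus $\exp\{Tf_{g'}(x)+O(\log T)\}$. For large $T$, with conditional probability at least $e^{-\alpha}$, all of the following hold:

(a) at least $e^{T(f_g(x)-\gamma)}$ members of $H_g$ have $G_{ij}<t-1/T$;

(b) at most $e^{T(f_g(x)-2\gamma)}$ hubs outside $H_g$ have $G_{ij}<t+1/T$;

(c) no hub has $G_{ij}<t-T^2$.

These follow from Chebyshev's inequality, Markov's inequality and a union bound, respectively.

Given the hub values of $\xi$, these requirements involve independent variables for different nonhubs $i$. They do not involve the $\zeta_{ij}$ between two nonhubs. With probability tending to one, all of those exceed $t/2$, which gives

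(d) $G_{ij}>t+1$ for all nonhubs $i,j$.

Let $E$ be the event that the hub requirement holds and that, for some $(g_i)\in\mathcal S$, every nonhub has $\xi_i\in J_{g_i}$ and satisfies (a) to (d). Different labelings of the nonhubs give disjoint events. So (A.14) yields

$$\mathbf P(E\mid\mathbf Y)\ge\exp\{-n(I+3\alpha)-O(\sqrt n)\}. \tag{A.15}$$

*Step 8: the resulting fit.* Suppose that $E$ occurs and that, for some $d>b_n$ and $q\in[d/2,d]$,

$$\rho_{ij}(d)=2d+2\sqrt q\,(G_{ij}+e_{ij}),\qquad |e_{ij}|\le1/(2T). \tag{A.16}$$

Take $h^2=2d+2t\sqrt q$ and put $k_*=k(1-\sqrt q/(Th^2))$. In a nonhub row, each hub counted in (a) has kernel weight at least $k_*$. By (c) and (2.1), every hub has weight at most $(2T^3+1)^pk_*$. Outside $H_{g_i}$, only the hubs counted in (b) can have positive weight. Finally, (D) and (2.1) give $\lambda_d\le CT^pk_*$, with $C$ independent of $T$.

Thus $H_{g_i}$ supplies all but a fraction $O(T^{3p}e^{-\gamma T})$ of $S_i$. For $T$ large enough, $|\hat m_i-y_{g_i}|\le2\eta$ for every nonhub. The hub rows contribute $O(n^{-1}\log^2n)$ to the criterion. Hence

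$$\hat\Delta_n(d)^{1/2}\le\{\delta(c)+\eta\}^{1/2}+2\eta+o(1). \tag{A.17}$$

*Step 9: independent trials.* Consider the dimensions $d^{(l)}=2^{ln^2}\le D_n$, $l\ge2$. There are $e^{n(c+o(1))}$ of them. For each $l$, apply (A.10) to the $q=d^{(l)}-d^{(l-1)}$ coordinates in $(d^{(l-1)},d^{(l)}]$. The resulting normal arrays may be taken independent of each other and of $\mathbf Y$, and the failure probabilities sum to $o(1)$. The earlier coordinates are controlled by Chebyshev's inequality:

$$\mathbf P\big\{|\rho_{ij}(d^{(l-1)})-2d^{(l-1)}|>\sqrt q/n\big\}\lesssim n^22^{-n^2}.$$

The sum over $i$, $j$ and $l$ tends to zero. So w.h.p. (A.16) holds at every $d^{(l)}$.

Since $I+3\alpha<c$, (A.15) shows that w.h.p. $E$ occurs in at least one trial. At that dimension (A.17) holds. Letting $\eta\to0$ completes the proof. □
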